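# Stability of Inhomogeneous CSMA with Multi-Packet Reception: When the Mean Field Is Exact and When It Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stability region of persistent CSMA, including slotted ALOHA, as the number of users tends to infinity. The users form finitely many classes and have Bernoulli arrivals. The channel is any symmetric multi-packet reception (MPR) channel whose per-packet success probability is nonincreasing in the number of transmitters and tends to zero. The mean-field equations give an inner and an outer bound on the limiting stability region. We prove that these bounds are exact for every user population if and only if every shifted throughput curve of the channel is unimodal. The condition holds for log-concave success probabilities. It fails for slotted ALOHA on the classical capture channel, where both bounds are wrong for suitable two-class populations. For two classes, one of which is sufficiently aggressive and has a load below the throughput at infinite attempt rate, we give an explicit large-deviation stability test. The test yields pairs of channels with identical mean-field equations whose stable loads differ by an arbitrarily large factor.

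**Keywords:** Stability Region, Mean-Field Approximation, Inhomogeneous CSMA, Multi-Packet Reception, Metastability, Large Deviations

## 1. Introduction

The first question about a random-access network is which arrival rates it can carry. When the users have different rates and transmission probabilities, their queues interact, and exact answers are known only for very small systems. For large systems the standard tool is the mean-field approximation, which treats the queues as independent and solves a fixed-point equation. For the collision channel, Bordenave, McDonald and Proutière [1] showed that this gives the stability region in the limit.

Ashrafi, Feng and Roy [2] applied the method to inhomogeneous CSMA with symmetric MPR. They assume a unimodal throughput curve, read a stability region off the fixed-point equation, and state that it is asymptotically exact, deferring the proof. Their equation sees the channel only through the *mean* number of decoded packets. It is natural to ask whether this information determines stability.

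In general it does not, and we identify the channels for which the mean-field regions are correct. The obstacle appears when one class is permanently backlogged. The other users can then have several metastable equilibria, even if the throughput curve is unimodal. Rare transitions between these equilibria decide whether the backlogged class drains.

Our results are the following. All of them assume that the per-packet success probability is nonincreasing in the number of transmitters and tends to zero.

- We prove explicit inner and outer mean-field bounds on the limiting stability region (Theorem 1).
- We give a necessary and sufficient condition on the channel for either bound to be exact for all populations (Theorem 2). Under this condition, the limiting region for $V$ classes is given, up to its boundary, by $V$ explicit inequalities.
- For two classes, one of them sufficiently aggressive and not overloaded, we show that the global minimizers of an explicit potential decide stability, provided they agree (Theorem 3).
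- We show that no formula based on the mean numbers of decoded packets approximates the maximum stable load within a constant factor for all channels and populations (Theorem 5).

## 2. Related Work

The stability problem for buffered ALOHA goes back to Tsybakov and Mikhailov [3]. Szpankowski [4] and Borst, Jonckheere and Leskelä [5] characterize stability for monotone systems through stationary laws of partly saturated systems. These laws are not explicit. Ghez, Verdú and Schwartz [6] introduced symmetric MPR and showed that, in their infinite-user model, the stability threshold is the limiting mean number of decoded packets. Naware, Mergen and Tong [7] treated two users and homogeneous systems.

The closest earlier theorem is that of [1]. It concerns the collision channel and also allows Markov-modulated arrivals. Theorem 1 is its counterpart for symmetric MPR. The mean-field approach to MPR is developed in [2], [8], [9]. To our knowledge, the criterion of Theorem 2 and the dependence of the limiting region on more than the means are new.

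A unique fixed point is known not to justify decoupling, because the mean-field dynamics may oscillate [10]. The failure found here has a different cause. Metastability in networks is studied in [11], [12], [13]. The selection of an equilibrium by a quasi-potential is the idea of Freidlin and Wentzell [14], developed for finite-state mean-field models in [15]. Large deviations were applied to exit times of ALOHA in [16].

Lemma 6 below combines the induced chains of [17] with the average Lyapunov function argument of persistence theory [18]. We include its proof because our finite systems need not be monotone.

## 3. System Model

### 3.1 Network Model

A *population* consists of $V$ classes, with proportions $\beta_v>0$ summing to one and attempt parameters $p_v>0$. The $N$th system has $\lfloor\beta_vN\rfloor$ users of class $v$, each with an infinite buffer. In each time slot, each of these users independently receives a packet with probability $\lambda_v/N$, where $\lambda\in(0,\infty)^V$. For a user $i$ we write $p_i,\lambda_i$ for the parameters of its class.

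### 3.2 Symmetric MPR Model

**Definition 1.** When $L$ packets are transmitted, exactly $k$ are decoded with probability $q_{k,L}$, and the decoded set is uniform among sets of that size. The channel is *all-or-nothing* if $k\in\{0,L\}$ always.

A given packet is decoded with probability $c_L=L^{-1}\sum_k kq_{k,L}$. Throughout the paper we assume
$$c_1>0,\qquad c_1\ge c_2\ge\cdots,\qquad c_L\to0. \tag{1}$$

### 3.3 Inhomogeneous Persistent CSMA

As in [2], time is divided into *super slots*. At the start of each one, every user $i$ with a nonempty buffer transmits independently with probability $p_i/N$. The super slot lasts one slot if nobody transmits and $\tau\ge1$ slots otherwise. Slotted ALOHA is the case $\tau=1$.

Let $X(t)$ be the vector of queue lengths at the start of super slot $t$. For large $N$ it is an irreducible aperiodic Markov chain. The system is *stable* if this chain is positive recurrent.

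## 4. Stability Analysis for Inhomogeneous CSMA with MPR

### 4.1 Mean-Field Approximation

The attempt rate in state $x$ is
$$\gamma(x)=\frac1N\sum_ip_i\mathbf 1\{x_i>0\}\le\gamma_0:=\sum_v\beta_vp_v .$$
With a Poisson$(\gamma)$ number of attempts, the success probability of an attempt and the mean length of a super slot are
$$s(\gamma)=e^{-\gamma}\sum_{L\ge0}c_{L+1}\frac{\gamma^L}{L!},\qquad d(\gamma)=e^{-\gamma}+\tau(1-e^{-\gamma}).$$
Put $\varphi=s/d$. By (1), $0<\varphi\le1$, $\varphi'<0$ on $(0,\infty)$, and $\varphi(\gamma)\to0$ as $\gamma\to\infty$.

In the mean-field model, a class-$v$ queue has arrival rate $\lambda_v$ and service rate $p_v\varphi(\gamma)$. Let $\theta_v=\lambda_v/p_v$. Class $v$ is *saturated at* $\gamma$ if $\varphi(\gamma)\le\theta_v$. An *equilibrium* is a fixed point of
$$F(\gamma)=\sum_v\beta_v\min\{p_v,\lambda_v/\varphi(\gamma)\}.$$

The throughput curve of [2] is $f(\gamma)=\gamma\varphi(\gamma)$. If permanently backlogged users contribute $a$ to the attempt rate, the other users have the *shifted throughput curve*
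$$h_a(\gamma)=(\gamma-a)\varphi(\gamma).$$

### 4.2 The Limiting Stability Region

Given $\lambda$, number the classes so that $\theta_1\ge\dots\ge\theta_V$, breaking ties by a fixed rule. Put $a_j=\sum_{v\le j}\beta_vp_v$ and $b_j=\sum_{v>j}\beta_v\lambda_v$.

**Definition 2.** The inner and outer mean-field regions are
$$\Lambda^-=\{\lambda:\text{no class is saturated at any equilibrium}\},$$
$$\Lambda^+=\Big\{\lambda:\ b_j<\max_{\gamma\ge0:\ \varphi(\gamma)\ge\theta_j}h_{a_j}(\gamma)\ \text{ for }j=1,\dots,V\Big\},$$
where $\max\emptyset=-\infty$.

Up to boundary cases, the $j$th inequality says that class $j$ drains at the lowest equilibrium of the system in which classes $1,\dots,j$ are backlogged.

**Theorem 1.** *We have $\Lambda^-\subseteq\Lambda^+$. If $\lambda\in\Lambda^-$, the system is stable for all large $N$. If $\lambda$ is outside the closure of $\Lambda^+$, it is transient for all large $N$.*

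*Proof.* See Appendix B. ∎

**Example 1.** Saturated equilibria cannot be ignored. Take the collision channel with $\tau=1$, $\beta=(\frac12,\frac12)$, $p=(1,19)$ and $\lambda=(0.2,0.2)$. The roots of $f(\gamma)=0.2$ give class 1 the utilizations $0.259\ldots$ and $2.54\ldots$. Only one is feasible, so the uniqueness criterion of [2] declares stability. But $\varphi(\gamma_0)=e^{-10}<\theta_2$, so the system is transient for large $N$.

Call a region *asymptotically exact* if each $\lambda$ in it is stable for all large $N$, and each $\lambda$ outside its closure is unstable for all large $N$.

**Definition 3.** The channel, with the given $\tau$, is *regular* if $h_a$ is unimodal on $(a,\infty)$ for every $a>0$. That is, there are no $a<\gamma_1<\gamma_2<\gamma_3$ with $h_a(\gamma_2)<\min\{h_a(\gamma_1),h_a(\gamma_3)\}$.

**Theorem 2.** *For a channel satisfying (1), the following are equivalent.*

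1. *The channel is regular.*
2. *$\Lambda^-=\Lambda^+$ for every population.*
3. *$\Lambda^-$ is asymptotically exact for every population.*
4. *$\Lambda^+$ is asymptotically exact for every population.*

*If the channel is not regular, then some two-class population has a rate vector outside the closure of $\Lambda^-$ that is stable for all large $N$. Some two-class population also has a rate vector in the interior of $\Lambda^+$ that is transient for all large $N$.*

*Proof.* See Appendix C. ∎

### 4.3 Metastability and the Selection of an Equilibrium

Take two classes, and put $a=\beta_1p_1$ and $b=\beta_2\lambda_2$. Let class 2 be aggressive, meaning that $p_2$ is large. While class 1 is backlogged, the candidate operating points are the roots of $h_a(\gamma)=b$.

For $\gamma\ge a$, draw $L\sim\mathrm{Poisson}(\gamma)$, and then draw $k$ with probability $q_{k,L}$. Given these, draw independently
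$$D\sim\mathrm{Binomial}(k,1-a/\gamma),\qquad A\sim\begin{cases}\mathrm{Poisson}(b),&L=0,\\ \mathrm{Poisson}(b\tau),&L>0.\end{cases}$$
Then $W_\gamma=A-D$ models the change of the class-2 backlog in one super slot.

For $\gamma>a$, let $\zeta(\gamma)$ be the nonzero root $z$ of $\mathbb Ee^{zW_\gamma}=1$, with $\zeta(\gamma)=0$ when $\mathbb EW_\gamma=0$. Define
$$U(\gamma)=\int_{a+1}^\gamma\zeta(u)\,du .$$

**Theorem 3.** *Fix $\beta_1,\beta_2,p_1,\lambda_1,\lambda_2$, and suppose that $\liminf_{\gamma\to\infty}f(\gamma)>b$. The set $\mathcal M$ of global minimizers of $U$ is a nonempty compact set of roots of $h_a=b$. For every sufficiently large $p_2$:*

1. *if $\varphi>\theta_1$ on $\mathcal M$, the system is stable for all large $N$;*
2. *if $\varphi<\theta_1$ on $\mathcal M$, the system is transient for all large $N$.*

*Proof.* See Appendix D. ∎

The mean field determines the sign of $\zeta$, and hence the locations of the wells of $U$. Their depths depend on the whole distribution of the number of decoded packets.

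## 5. Case Studies

### 5.1 Case Study 1: Log-Concave Reception

**Proposition 4.** *If (1) holds and $c_L^2\ge c_{L-1}c_{L+1}$ for all $L\ge2$, then the channel is regular for every $\tau$.*

*Proof.* We have $s'/s=\mathbb E[c_{K+2}/c_{K+1}]-1$, where $\mathbb P(K=k)$ is proportional to $c_{k+1}\gamma^k/k!$. The variable $K$ increases stochastically with $\gamma$, and the ratio is nonincreasing in $K$. Hence $s$ is log-concave.

Next, $u=d'/d\le1/(e^\gamma-1)$, so
$$-(\log d)''=u+u^2\le\frac{e^\gamma}{(e^\gamma-1)^2}\le\frac1{\gamma^2}\le\frac1{(\gamma-a)^2}.$$
Thus $(\gamma-a)/d(\gamma)$ is log-concave on $(a,\infty)$, and so is $h_a$. ∎

This covers the collision channel and receivers that decode up to $M$ packets. It also covers all the success probabilities tabulated in [2] for successive interference cancellation, compute-and-forward, successive compute-and-forward and joint decoding, with unlisted values set to zero. For these channels $\Lambda^+$ is asymptotically exact.

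### 5.2 Case Study 2: Capture

Let $\tau=1$. In the classical capture model (see [6]), a lone packet is always decoded, and one packet survives a collision with probability $\rho\in(0,1)$. Then
$$f(\gamma)=\rho+\big((1-\rho)\gamma-\rho\big)e^{-\gamma}.$$
This curve is unimodal, and its maximum exceeds $\rho$. For small $a$, the curve $h_a=(1-a/\gamma)f$ therefore exceeds $\rho$ somewhere. For large $\gamma$ it equals $\rho-a\rho/\gamma+O(\gamma e^{-\gamma})$, so it approaches $\rho$ from below.

The channel is thus not regular. By Theorem 2, each mean-field region fails for some two-class population. In particular, unimodality of $f$ does not suffice for exactness.

### 5.3 Case Study 3: All-or-Nothing MPR vs Capture

Let $\tau=1$, $c_1=1$, and $c_L=\min\{\varepsilon,1/L\}$ for all $L\ge2$. Consider two channels.

- Channel $\mathsf A$ decodes all $L$ packets with probability $c_L$, and otherwise none.
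- Channel $\mathsf C$ decodes one packet with probability $Lc_L$, and otherwise none.

They have the same $s$ and $d$, and hence the same mean-field equations. Take $\beta=(\frac12,\frac12)$, $p_1=2$ and $\lambda_1=\lambda_2=2\varepsilon^\alpha$.

**Theorem 5.** *Fix $\alpha>0$ with $\alpha\notin\{\frac12,1\}$. Take $\varepsilon$ sufficiently small, then $p_2$ sufficiently large, and then $N$ sufficiently large.*

1. *On channel $\mathsf A$, the system is stable if $\alpha>\frac12$ and transient if $\alpha<\frac12$.*
2. *On channel $\mathsf C$, the system is stable if $\alpha>1$ and transient if $\alpha<1$.*

*Proof.* See Appendix E. ∎

Apply the theorem with $\alpha=0.6$ and $\alpha=0.9$. For the same population, $\mathsf A$ carries $\varepsilon^{-0.3}$ times a load under which $\mathsf C$ is transient. No function of the population and the means $c_L$ can therefore give the maximum stable load within a universal constant factor.

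## 6. Conclusions

Under (1), the mean-field stability regions are asymptotically exact for all populations precisely when every shifted throughput curve is unimodal. Without this condition, stability can depend on large deviations of the decoding process, and channels with equal means can differ by any factor.

We have not determined the limiting region for every population on an irregular channel. Theorem 3 treats two classes with one aggressive class. The general case appears to require an infinite-dimensional quasi-potential.

## Appendix A. Saturation and Comparison Lemmas

The letters $\kappa$ and $C$ denote positive constants independent of $N$, which may change from line to line. We always take $N$ large, and write $\Gamma_t=\gamma(X(t))$.

In each super slot, every user tosses one attempt coin and $\tau$ arrival coins. An empty user ignores its attempt coin, and an idle super slot uses only the first arrival coin. Let $\Delta_i\in\{-1,\dots,\tau\}$ be arrivals minus departures at user $i$.

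By Le Cam's inequality, a sum of independent Bernoulli$(r_i)$ variables is within $\sum r_i^2$ in total variation of a Poisson variable with the same mean. Hence, uniformly in the state $x$ and with $\gamma=\gamma(x)$,
$$\begin{gathered}\mathbb P(\Delta_i=-1)=\frac{p_is(\gamma)}N\mathbf 1\{x_i>0\}+O(N^{-2}),\\ \mathbb P(\Delta_i\ge1)=\frac{\lambda_id(\gamma)}N+O(N^{-2}),\qquad \mathbb P(\Delta_i\ge2)=O(N^{-2}).\end{gathered}\tag{2}$$
In particular, for fixed $r>1$,
$$N\,\mathbb E\Delta_i=p_id(\gamma)\big(\theta_i-\varphi(\gamma)\mathbf 1\{x_i>0\}\big)+O(1/N),\tag{3}$$
$$N\,\mathbb E(r^{\Delta_i}-1)=(r-1)p_id(\gamma)\big(\theta_i-r^{-1}\varphi(\gamma)\mathbf 1\{x_i>0\}\big)+O(1/N).\tag{4}$$
We also use *rate conservation*: a real stationary sequence with bounded increments has mean increment zero.

For a set $S$ of users, the *$S$-system* has $x_i=\infty$ exactly for $i\in S$. It is irreducible and aperiodic. When it has a stationary law $\pi_S$, let $\bar\Delta_i(S)$ be the stationary mean of $\Delta_i$. This mean is zero for $i\notin S$.

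**Lemma 6.**

(a) *Suppose that, for each nonempty $S$ for which $\pi_S$ exists, $\bar\Delta_i(S)<0$ for all $i\in S$ in the highest-numbered class meeting $S$. Then the original system is stable.*

(b) *Suppose that, in some $S$-system with $S\ne\emptyset$, the partial sums of $\Delta_i$ tend to $+\infty$ almost surely for all $i\in S$. Then the original system is transient.*

(c) *Let $V=2$ and $\theta_2<\min\{\theta_1,\varphi(\gamma_0)\}$. For large $N$, the system with $S$ equal to class 1 has a stationary law $\pi$. For $1<r<\varphi(\gamma_0)/\theta_2$, class-2 users satisfy $\mathbb E_\pi r^{x_i}\le C$. Put*
$$J_N=\mathbb E_\pi\big[d(\gamma)(\theta_1-\varphi(\gamma))\big].$$
*For large $N$, the original system is stable if $\limsup J_N<0$ and transient if $\liminf J_N>0$.*

*Proof.* (a) On the compact space of vectors with entries in $\mathbb Z_+\cup\{\infty\}$, the transition kernel preserves continuous functions. Every invariant law is a mixture of the $\pi_S$.

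Give users of class $v$ the weight $w_i=w^v$, and put $G(x)=\sum_iw_i\mathbb E_x\Delta_i$. For nonempty $S$, the mean $\pi_S(G)$ is a polynomial in $w$ with negative leading coefficient. There are finitely many $S$, so we can choose $w,\eta>0$ with $\pi_S(G)\le-2\eta$ for all of them.

Let $\partial$ be the compact set of states with an infinite entry. For some $t$,
$$\frac1t\sum_{m<t}\mathbb E_xG(X(m))\le-\eta\quad\text{for all }x\in\partial .$$
Otherwise, a weak limit of time averages would be an invariant law on $\partial$ under which $G$ has mean at least $-\eta$.

If a finite state has $x_i\ge t$, replacing $x_i$ by $\infty$ does not change the first $t$ increments. So $\sum_iw_ix_i$ has $t$-step drift at most $-\eta t$ outside a finite set. Foster's criterion gives stability.

(b) For some $K$, with positive probability, all the partial sums stay above $-K$. Start the original system with $K$ packets at each user of $S$. On this event it has the same increments as the $S$-system and tends to infinity.

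(c) By (4), each class-2 user satisfies $\mathbb E_xr^{X_i(1)}\le(1-\kappa/N)r^{x_i}+C/N$. This gives the existence of $\pi$ and the moment bound. Transience follows from (3), the ergodic theorem and (b).

For stability we check (a). If $S$ meets class 2, its class-2 users have negative drift in every state. If $S$ equals class 1, use (3) and the hypothesis on $J_N$. If $S$ is a proper subset of class 1, take class-1 users $i\in S$ and $i'\notin S$. Their drifts agree when $x_{i'}>0$, and that of $i$ is strictly smaller when $x_{i'}=0$. Hence $\bar\Delta_i(S)<\bar\Delta_{i'}(S)=0$. ∎

We next compare the system with isolated queues. For a *level* $g\in[0,\gamma_0]$ and a large constant $C_0$, define increments $\xi_i^\pm(g)$ by the following table. The remaining mass is at $0$, and the last two columns are added if $\tau=1$.

| | $-1$ | $+1$ | $+\tau$ |
|---|---|---|---|
| $\xi_i^+(g)$ | $p_is(g)/N-C_0/N^2$ | $\lambda_id(g)/N$ | $C_0/N^2$ |
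| $\xi_i^-(g)$ | $p_is(g)/N+C_0/N^2$ | $\lambda_id(g)/N-C_0/N^2$ | $0$ |

Both laws increase stochastically with $g$. Given deterministic levels $(g_m)$ and a deterministic initial state, use independent increments to define
$$Y_i^\pm(0)=X_i(0),\qquad Y_i^\pm(m+1)=\max\{Y_i^\pm(m)+\xi_i^\pm(g_m),0\},$$
$$y_t^\pm=\frac1N\sum_ip_i\,\mathbb P(Y_i^\pm(t)>0).$$

**Lemma 7.** *In every $S$-system, for all $t$ and all $0<\epsilon\le1$,*
$$\mathbb P\big(\Gamma_m\le g_m\ \text{for all } m<t,\ \ \Gamma_t\ge y_t^++\epsilon\big)\le e^{-\kappa\epsilon^2N},$$
$$\mathbb P\big(\Gamma_m\ge g_m\ \text{for all } m<t,\ \ \Gamma_t\le y_t^--\epsilon\big)\le e^{-\kappa\epsilon^2N}.$$
*The constant $\kappa$ and the required size of $N$ do not depend on $t$, $S$, the levels or the initial state. They are uniform for $\lambda$ in a compact subset of $(0,\infty)^V$.*

*Proof.* We first find $\nu\in(0,1]$ with the following property. For $\gamma(x)\le g$ and nondecreasing functions $u_i$ with values in $[1,e]$,
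$$\mathbb E\prod_iu_i(x_i+\Delta_i)^\nu\le\prod_i\Big(\mathbb E\,u_i\big((x_i+\xi_i^+(g))^+\big)\Big)^\nu.\tag{5}$$

Put $z_i(k)=\log[u_i((x_i+k)^+)/u_i(x_i)]\in[-1,1]$. Let $Z_i=z_i(\Delta_i)$, $Z_i'=z_i(\xi_i^+(g))$ and $Z=\sum_iZ_i$. By (2) and monotonicity, $\mathbb EZ_i\le\mathbb EZ_i'$.

Let $R$ count the users with at least one coin showing heads. Then $|Z|\le R$ and $Z^2\le R\sum_iZ_i^2$. Moreover,
$$Z_i^2\le z_i(-1)^2\mathbf 1\{\text{attempt head}\}+z_i(1)^2\mathbf 1\{\ge1\text{ arrival head}\}+z_i(\tau)^2\mathbf 1\{\ge2\text{ arrival heads}\}.$$
Given the coins of user $i$, the expectation of $Re^R$ is bounded. The three indicated events have probabilities $O(1/N)$, $O(1/N)$ and $O(N^{-2})$. Comparing with the table gives
$$\mathbb E[Z^2e^{|Z|}]\le C\sum_i\mathbb EZ_i'^2 .$$
Consequently,
$$\log\mathbb Ee^{\nu Z}\le\nu\sum_i\big(\mathbb EZ_i'+C\nu\,\mathbb EZ_i'^2\big).$$

On the other hand, $e^z\ge1+z+z^2/3$ on $[-1,1]$. Since $Z_i'\neq0$ with probability $O(1/N)$, we also have $(\mathbb Ee^{Z_i'}-1)^2=O(1/N)\,\mathbb EZ_i'^2$. Hence
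$$\log\mathbb Ee^{Z_i'}\ge\mathbb EZ_i'+\tfrac14\mathbb EZ_i'^2 .$$
Choosing $\nu\le1/(4C)$ proves (5).

Let $\bar p=\max\{1,p_1,\dots,p_V\}$ and $\omega=\epsilon/(2\bar p^2)$. The functions
$$u_{i,m}(k)=\mathbb E\big[e^{\omega p_i\mathbf 1\{Y_i^+(t)>0\}}\,\big|\,Y_i^+(m)=k\big]$$
are nondecreasing and take values in $[1,e]$. Applying (5) backwards from time $t$ gives
$$\mathbb E\big[e^{\nu\omega N\Gamma_t};\ \Gamma_m\le g_m\text{ for all }m<t\big]\le\prod_iu_{i,0}(X_i(0))^\nu\le e^{\nu N(\omega y_t^++\omega^2\bar p^2)}.$$
Markov's inequality yields the first bound.

For the second bound, use $-\omega$, $\xi^-$ and nonincreasing functions with values in $[1/e,1]$. Replacing $\Delta_i$ by $\min\{\Delta_i,1\}$ increases the left side of (5) and removes the term $z_i(\tau)$. The rest is unchanged. ∎

We need two estimates for an isolated queue $Y=Y_i^\pm$. Suppose that all levels are at most $\bar g$, and that $1<r<\varphi(\bar g)/\theta_i$. Then $\mathbb Er^{\xi}\le1-\kappa/N$, so
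$$\mathbb Er^{Y(t)}\le r^{Y(0)}+C.\tag{6}$$
If the level is a constant $g\le\bar g$, then also
$$\big|\mathbb P(Y(t)>0)-\theta_i/\varphi(g)\big|\le C/N+Cr^{Y(0)}e^{-\kappa t/N}.\tag{7}$$

To prove (7), drive a stationary copy $Y'$ by the same increments. Rate conservation gives $\mathbb P(Y'>0)=\theta_i/\varphi(g)+O(1/N)$. The two copies agree at time $t$ unless $\max\{Y(0),Y'(0)\}$ plus the sum of the increments is positive. Markov's inequality, applied to $r$ raised to this quantity, finishes the proof.

## Appendix B. Proof of Theorem 1

Let $\bar\gamma_j$ be the largest fixed point of
$$F_j(\gamma)=a_j+\sum_{v>j}\beta_v\min\{p_v,\lambda_v/\varphi(\gamma)\}.$$
Note that $F_j=F$ where $\varphi\le\theta_j$, and $F_j=a_j+b_j/\varphi$ where $\varphi\ge\theta_j$.

**Lemma 8.** *Along a sequence $N\to\infty$, let $S=S_N$ be contained in classes $1,\dots,j$, and suppose that $\pi_S$ exists. Then $\pi_S(\gamma>\bar\gamma_j+\epsilon)\to0$ for every $\epsilon>0$.*

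*Proof.* Work in stationarity. Call $g\in[0,\gamma_0]$ a *ceiling* if $\mathbb P(\max_{t\le NT}\Gamma_t\le g)\to1$ for every $T$. Clearly $\gamma_0$ is a ceiling. We show that if $g$ is a ceiling, so is every $g'\in(F_j(g),\gamma_0]$.

Let $I$ be the set of users in classes $v>j$ with $\theta_v<\varphi(g)$. For $i\in I$, rate conservation for $(x_i-K)^+$, together with (2) and (3), gives
$$\pi_S(x_i>K)\le C\pi_S(\gamma>g)+C\pi_S(K-\tau<x_i\le K).$$
Averaging over $K=\tau,2\tau,\dots,k\tau$ gives
$$\pi_S(x_i>k\tau)\le C/k+o(1).\tag{8}$$

Condition on $X(0)$ and use the constant level $g$. By (7), for $t\ge NT'$,
$$y_t^+\le F_j(g)+\frac CN+\frac1N\sum_{i\in I}p_i\min\{1,Cr^{X_i(0)}e^{-\kappa T'}\}.$$
By (8), the mean of the last term tends to zero when $N\to\infty$ and then $T'\to\infty$. Since $g$ is a ceiling, Lemma 7 and a union bound give
$$\lim_{T'\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\max_{NT'\le t\le N(T'+T)}\Gamma_t>g'\Big)=0 .$$
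By stationarity this probability does not depend on the integer $T'$. So $g'$ is a ceiling.

The infimum $g_*$ of all ceilings therefore satisfies $g_*\le F_j(g_*)$. As $F_j$ is bounded and continuous, $g_*\le\bar\gamma_j$. ∎

**Inclusion and stability.** Let $\lambda\in\Lambda^-$. Then $\varphi(\bar\gamma_j)>\theta_j$ for every $j$, since otherwise $\bar\gamma_j$ would be an equilibrium with a saturated class. Just to the right of $\bar\gamma_j$ we have $\gamma>a_j+b_j/\varphi(\gamma)$. Hence $\lambda\in\Lambda^+$.

Suppose that the hypothesis of Lemma 6(a) failed for infinitely many $N$. Pass to a subsequence of offending sets $S_N$ with the same highest class $j$. Lemma 8 and (3) give $\bar\Delta_i(S_N)<0$ for all their class-$j$ users when $N$ is large. This is a contradiction, so the system is stable for all large $N$.

**Transience.** If $\lambda$ satisfies all the inequalities defining $\Lambda^+$ weakly, then $u\lambda\in\Lambda^+$ for every $0<u<1$. So for $\lambda$ outside the closure of $\Lambda^+$ there is $j$ such that $F_j(\gamma)>\gamma$ whenever $\varphi(\gamma)\ge\theta_j$. Let $S$ consist of classes $1,\dots,j$.

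If $\varphi(0)<\theta_j$, every user of $S$ has positive drift in every state. Otherwise define $g^\circ$ by $\varphi(g^\circ)=\theta_j$, and choose a small $\epsilon$ with $F_j(g)\ge g+3\epsilon$ on $[0,g^\circ]$. Let $\hat g$ be the first multiple of $\epsilon$ above $g^\circ$. Use the levels
$$g_m=\min\{\epsilon\lfloor m/(NT)\rfloor,\hat g\}.$$

For $t\ge NT$, the preceding $NT$ levels are at least $g_t-\epsilon\in[0,g^\circ]$. Monotonicity and (7) show, for large $T$ and any initial state, that
$$y_t^-\ge F_j(g_t-\epsilon)-\epsilon\ge g_t+\epsilon .$$
(If a queue is critical at that level, first lower its arrival rate slightly.)

By Lemma 7 and a union bound, $\Gamma_t\ge g_t$ for all $t\le N^2$ with probability tending to one, uniformly in the initial state. Since $\varphi(\hat g)<\theta_j$, (3) shows that each user of $S$ gains at least $\kappa N$ packets in expectation during any block of $N^2$ super slots.

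In both cases, the strong law for bounded martingale differences and Lemma 6(b) give transience. ∎

## Appendix C. Proof of Theorem 2

**Regularity implies $\Lambda^-=\Lambda^+$.** Suppose that $\lambda\in\Lambda^+\setminus\Lambda^-$. Some class is saturated at the largest equilibrium $\gamma^*$. Let $j$ be the last such class.

At $\gamma^*$ and just to its right, $F=a_j+b_j/\varphi$. Also $F(\gamma)<\gamma$ for $\gamma>\gamma^*$. Thus $h_{a_j}(\gamma^*)=b_j$, and $h_{a_j}>b_j$ just to the right of $\gamma^*$.

Since $\lambda\in\Lambda^+$, there is $\gamma'$ with $\varphi(\gamma')\ge\theta_j\ge\varphi(\gamma^*)$ and $h_{a_j}(\gamma')>b_j$. Then $a_j<\gamma'<\gamma^*$, which contradicts regularity.

By Theorem 1, statement 2 implies statements 3 and 4. It remains to construct the two counterexamples for an irregular channel.

**Failure of $\Lambda^-$.** Choose $a<\gamma_1<\gamma_2<\gamma_3$ such that $h=h_a$ satisfies
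$$b_*:=h(\gamma_2)=\min_{[\gamma_1,\gamma_3]}h<\min\{h(\gamma_1),h(\gamma_3)\}.$$
Take $\beta=(\frac12,\frac12)$ and $p=(2a,2(\gamma_3-a))$, so that $\gamma_0=\gamma_3$. Fix $\theta_1\in(\varphi(\gamma_2),\varphi(\gamma_1))$. Let $\lambda_2=2b$, where $b=b_*+\delta$ and $\delta>0$ is small.

Then $\theta_2<\varphi(\gamma_0)$ and $F(\gamma_2)>\gamma_2$. So there is an equilibrium above $\gamma_2$, and class 1 is saturated there. This persists near $\lambda$, so $\lambda$ is outside the closure of $\Lambda^-$.

Work in the system with $S$ equal to class 1. Put $M=1+N^{-1}\sum r^{X_i(0)}$, where the sum is over class 2. If the $NT$ levels before time $t$ are at most $g$, then (6), (7) and monotonicity give
$$y_t^+\le g+\frac{b-h(g)}{\varphi(g)}+\frac CN+CMe^{-\kappa T}.\tag{9}$$
If those levels are at least $g$, the reverse inequality holds for $y_t^-$, with the two error terms subtracted. The constants and $r$ are uniform for $b$ near $b_*$.

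*Step 1: leaving the low state is expensive.* Let
$$B_t=\{\Gamma_m\le\gamma_1\text{ for }t-NT\le m<t\}.$$
Start with class 2 empty. Use level $\gamma_0$ before time $t-NT$ and level $\gamma_1$ afterwards. Since $h(\gamma_1)>b_*$, (9) gives $y_t^+\le\gamma_1-\epsilon$ for some $T$ and $\epsilon$ independent of small $\delta$. Apply Lemma 7 and let $t\to\infty$. The two-sided stationary process satisfies
$$\mathbb P(B_0\setminus B_1)\le e^{-\kappa_1N},\tag{10}$$
where $\kappa_1$ does not depend on $\delta$.

*Step 2: entering the low state is cheap.* Start from any state with $M\le1/\delta$, and change the class-2 load to $b_*-\delta$. Use the levels
$$g_m=\max\{\gamma_3-\tfrac\delta2\lfloor m/(NT')\rfloor,\gamma_1\},$$
where $T'$ is a sufficiently large integer of order $\log(1/\delta)$.

We have $h\ge b_*$ on $[\gamma_1,\gamma_3]$ and $\varphi\le1$. So (9), with $T'$ in place of $T$ and $g=\min\{g_t+\delta/2,\gamma_3\}$, gives $y_t^+\le g_t-\delta/4$ for $t\ge NT'$. By Lemma 7 and a union bound, $B_{t_1}$ has probability at least $\frac12$ for some deterministic $t_1\le CN\delta^{-1}\log(1/\delta)$.

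The relative entropy of the modified arrival coins with respect to the original ones is at most $C\delta^2$ per super slot. If two laws have relative entropy at most $H$, an event of probability at least $\frac12$ under the first has probability at least $\frac14e^{-2H}$ under the second. With the original load, therefore,
$$\mathbb P(B_{t_1}\mid X(0))\ge\tfrac14e^{-CN\delta\log(1/\delta)}\quad\text{on }\{M\le1/\delta\}.\tag{11}$$

*Step 3: balance.* Stationarity and (10) give
$$\mathbb P(B_0^c\cap B_{t_1})=\mathbb P(B_0\cap B_{t_1}^c)\le t_1e^{-\kappa_1N}.$$
Choose $\delta$ with $C\delta\log(1/\delta)<\kappa_1$. By (11) and the Markov property, $\mathbb P(B_0^c,\ M\le1/\delta)\to0$. Since $\mathbb E_\pi M\le C$, we obtain
$$\limsup_N\pi(\gamma>\gamma_1)\le C\delta .$$
As $\varphi(\gamma_1)>\theta_1$, this gives $\limsup J_N<0$ for small $\delta$. The system is stable by Lemma 6(c).

**Failure of $\Lambda^+$.** The derivative $h_a'(\gamma)$ has the sign of $a-\hat a(\gamma)$, where
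$$\hat a(\gamma)=\gamma+\varphi(\gamma)/\varphi'(\gamma)<\gamma .$$
Irregularity gives $0<a'<u<\gamma_3$ with $\hat a(u)>a'>\hat a(\gamma_3)$. Let $\gamma_2<\gamma_3$ maximize $\hat a$ on $(0,\gamma_3]$.

For $a=\hat a(\gamma_2)$, the function $h_a$ is nondecreasing on $[0,\gamma_3]$ and strictly increasing near $\gamma_3$. Take $a$ slightly smaller and put $h=h_a$. Then $h'(\gamma_2)<0$, and there is $\gamma_1\in(a,\gamma_2)$ with
$$h(\gamma_2)<b_*:=h(\gamma_1)=\max_{[0,\gamma_2]}h<h(\gamma_3).$$
Define the population and $\theta_1$ as before, and take $b=b_*-\delta$. Then $\lambda$ is interior to $\Lambda^+$: use $\gamma_1$ for $j=1$, and $\theta_2<\varphi(\gamma_0)$ for $j=2$.

Repeat the three steps with the lower bounds in Lemma 7 and (9), and with
$$B_t=\{\Gamma_m\ge\gamma_2\text{ for }t-NT\le m<t\}.$$
In Step 1, use level $0$ and then level $\gamma_2$. The gap $b_*-h(\gamma_2)>0$ gives (10). In Step 2, change the load to $b_*+\delta$ and raise the level from $0$ to $\gamma_2$ in steps of $\delta/2$. Since $h\le b_*$ on this range, (11) follows.

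Step 3 now gives $\limsup_N\pi(\gamma<\gamma_2)\le C\delta$. As $\varphi(\gamma_2)<\theta_1$, we have $\liminf J_N>0$ for small $\delta$, and the system is transient. ∎

## Appendix D. Proof of Theorem 3

Write $h=h_a$, $P=p_2$ and $n=N/P$.

**The potential.** For $\gamma\ge a$, put
$$H(\gamma,z)=\mathbb E\int_0^{W_\gamma}e^{zy}\,dy .$$
This equals $(\mathbb Ee^{zW_\gamma}-1)/z$ for $z\ne0$, and $d(\gamma)(b-h(\gamma))$ for $z=0$. It is continuous and strictly increasing in $z$.

For $\gamma>a$, the variable $W_\gamma$ takes both signs. So $H(\gamma,\cdot)$ has the unique zero $\zeta(\gamma)$, which is continuous in $\gamma$ and has the sign of $h-b$. Since $H(a,\cdot)>0$, we have $\zeta(\gamma)\to-\infty$ as $\gamma\downarrow a$.

For large $\gamma$, the hypothesis gives $\mathbb EW_\gamma\le-\kappa\mathbb ED$ and $\mathbb ED\ge b$. Since $D\le L$, also $\mathbb ED^2\le2\gamma\mathbb ED+C$. For $0<z\le1$,
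$$H(\gamma,z)\le\mathbb EW_\gamma+z\,\mathbb E[A^2e^A+D^2].$$
It follows that $\zeta(\gamma)\ge\kappa/\gamma$ for large $\gamma$. Hence $U\to\infty$, and $\mathcal M$ is a nonempty compact set of roots of $h=b$.

**Reduction.** Since $\theta_2/\varphi(\gamma_0)=b/h(\gamma_0)$, there is $r>1$ with $\theta_2\le\varphi(\gamma_0)/r^2$ for all large $P$. Thus Lemma 6(c) applies. Work with $S$ equal to class 1, and let $x$ denote the vector of class-2 queues.

The function $d(\theta_1-\varphi)$ is bounded, continuous and independent of $P$. So it suffices to prove, for each $\epsilon>0$, that
$$\pi\big(\operatorname{dist}(\gamma(x),\mathcal M)>2\epsilon\big)\le\epsilon\tag{12}$$
for all large $P$ and then all large $N$. The constants $g_0,g_1,R,g,\eta,R',\omega$ below are chosen in this order and do not depend on $P$.

**Step 1: typical states.** Let $g_0$ exceed every root of $h=b$. Every fixed point of $F_1$ satisfies $h\le b$, so Lemma 8 gives $\pi(\gamma\le g_0)\to1$.

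The quantity (4) is at most $C$ when $x_i=0$, and at most $-\kappa P\varphi(\gamma)$ when $x_i>0$. These constants do not depend on $P$. Stationarity of $r^{x_i}$ therefore gives
$$\mathbb E_\pi[r^{x_i};\ x_i>0,\ \gamma\le g_0]\le C/P .$$
By Markov's inequality, for a suitable $g_1$ the set
$$\mathcal T=\Big\{x:\sum_ix_i^2\le g_1n\Big\}$$
has probability at least $1-\epsilon/2$ for large $N$.

Let $Z=\sum_ix_i$. While $Z\le g_1n$, a specified nonempty user transmits alone and succeeds, with no class-2 arrival, with probability at least $\kappa/n$. From $x\in\mathcal T$, the chain therefore reaches $0$ in $Z$ steps with probability at least
$$\frac{Z!}{\prod_ix_i!}\Big(\frac\kappa n\Big)^Z\ge\Big(\frac{\kappa Z}{en}\Big)^Ze^{-g_1n}\ge e^{-Cn}.$$
Hence there is $R>0$ such that, from any state,
$$\mathbb E[\text{number of visits to }\mathcal T\text{ before hitting }0]\le e^{Rn}.\tag{13}$$

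**Step 2: a Lyapunov function.** Fix $u^\circ\in\mathcal M$. We construct a Lipschitz function $\Psi$ on $[a,\infty)$ with the following properties.

- It is $C^1$ on $[a,u^\circ]$ and on $[u^\circ,\infty)$, with $\Psi'>\zeta$ on the left part and $\Psi'<\zeta$ on the right part.
- $\Psi(u^\circ)=0$ and $\Psi(u)\to\infty$ as $u\to\infty$.
- For some $\psi_0>0$, $\Psi(u)\ge\psi_0$ whenever $\operatorname{dist}(u,\mathcal M)\ge\epsilon$.

Take a compact interval in $(a,\infty)$ containing all zeros of $\zeta$ in its interior. On it put $\Psi(u)=U(u)-U(u^\circ)-\delta|u-u^\circ|$, with $\delta$ small. On each side of the interval, let $\Psi'$ be a constant multiple of $\zeta$, truncated at a large absolute value. Choose the multiples to make $\Psi'$ continuous. They lie in $(0,1)$, and all three properties follow.

Choose $g>u^\circ$ with $\Psi(g)>\max_{[a,u^\circ]}\Psi+R+2$. Put $u=a+Z/n$ and $Z^\circ=n(u^\circ-a)$. Define
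$$\chi(Z)=\Big|\int_{Z^\circ}^Ze^{n\Psi(a+y/n)}\,dy\Big|,\qquad E(x)=\sum_i(x_i-1)^+,$$
$$\mathcal G=\{x:u\le g,\ E(x)\le\eta n\}.$$

We have $\gamma(x)=u-E(x)/n+O(1/N)$. By Poisson approximation, uniformly on $\mathcal G$, the increment of $Z$ is within $o(1)$ in total variation of $W_{u-E(x)/n}$. Each of its exponential moments is uniformly bounded. For $|Z-Z^\circ|>\sqrt n$, the one-step drift of $\chi$ is therefore
$$\operatorname{sign}(Z-Z^\circ)\,e^{n\Psi(u)}\big[H\big(u-E(x)/n,\Psi'(u)\big)+o(1)\big].$$

By the choice of $\Psi'$ and compactness, this is at most $-\kappa e^{n\Psi(u)}$ if $\eta<\epsilon/2$ is small enough. For $|Z-Z^\circ|\le\sqrt n$ we have $|n\Psi(u)|\le C\sqrt n$. Thus, throughout $\mathcal G$,
$$\mathbb E_x\chi(Z(1))-\chi(Z)\le-\kappa e^{n\Psi(u)}+e^{C\sqrt n}.\tag{14}$$

**Step 3: users rarely hold several packets.** Start from $0$. Let $\sigma\ge1$ be the first time the chain returns to $0$ or leaves $\mathcal G$. Let $e_1$ be the probability that $u>g$ at time $\sigma$, and $e_2$ the probability of any other exit from $\mathcal G$. Fix $R'>R+1$ with $e^{R'n}\ge2\chi(0)$ for large $n$. We claim that, for large $P$,
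$$e_2\le2e^{-R'n}\,\mathbb E\sigma.\tag{15}$$

When $\gamma(x)\le g$, each nonempty class-2 user transmits alone and succeeds with probability at least $\mu=c_1e^{-2g}/n$. Let $Q$ be the kernel of the queue $k\mapsto(k-B)^++A'$, where $B$ is Bernoulli$(\mu)$ and $A'$ is an independent Binomial$(\tau,\lambda_2/N)$ variable. For such $x$ and any positive nondecreasing $w$,
$$\mathbb E_x\prod_iw(X_i(1))\le\prod_iQw(x_i).\tag{16}$$

To see this, count all arrival coins, and count departures only when there is a single transmitter. This increases the left side. Averaging over the arrival coins replaces $w$ by $\tilde w(k)=\mathbb Ew(k+A')$. The remaining departures are mutually exclusive. With $z_i=1-\tilde w((x_i-1)^+)/\tilde w(x_i)$, (16) follows from $1-\mu\sum_iz_i\le\prod_i(1-\mu z_i)$.

Choose $\omega$ with $\omega\eta=2R'+1$. Iterate (16), starting with $w(k)=e^{\omega(k-1)^+}$. The $Q$-queue started empty is dominated by its stationary law. As $N\to\infty$, that law tends to a geometric law with ratio $\rho=\lambda_2\tau e^{2g}/(c_1P)$.

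When $e^\omega\rho\le\frac12$, the means of $w$ converge as well, by a drift bound as in (6). Their limit is at most $1+2e^\omega\rho^2$. Since $N\rho^2=O(n/P)$, for large $P$ and $N$ we get
$$\mathbb E[e^{\omega E(X(t))};\ \sigma\ge t]\le e^n\quad\text{for every }t .$$
An exit with $E>\eta n$ at a given time thus has probability at most $e^{-2R'n}$. Sum over $t\le e^{R'n}$ and bound $\mathbb P(\sigma>e^{R'n})$ by Markov's inequality. This proves (15).

**Step 4: conclusion.** When $u>g$, the choice of $g$ gives $\chi(Z)-\chi(0)\ge e^{(R+1)n}$. Summing (14) up to time $\sigma$ and using (15),
$$\kappa\,\mathbb E\sum_{t<\sigma}e^{n\Psi(u(t))}+e^{(R+1)n}e_1\le e^{C\sqrt n}\,\mathbb E\sigma+\chi(0)e_2\le2e^{C\sqrt n}\,\mathbb E\sigma.\tag{17}$$

Let $\mathcal A=\{x\in\mathcal T:\operatorname{dist}(\gamma(x),\mathcal M)>2\epsilon\}$. On $\mathcal A\cap\mathcal G$ we have $\Psi(u)\ge\psi_0$. The mean return time to $0$ is at least $\mathbb E\sigma$. The cycle formula for $\pi$ and (13) give
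$$\pi(\mathcal A)\le\frac{\mathbb E\sum_{t<\sigma}\mathbf 1\{X(t)\in\mathcal A\}+(e_1+e_2)e^{Rn}}{\mathbb E\sigma}.$$
This tends to zero by (15) and (17). Together with Step 1, it proves (12). ∎

## Appendix E. Proof of Theorem 5

Here $a=1$ and $b=\theta_1=\varepsilon^\alpha$. Write $h=h_1$ and $\ell=\log(1/\varepsilon)$. All asymptotics refer to $\varepsilon\to0$.

We have $e^{-\gamma}\le\varphi(\gamma)\le e^{-\gamma}+\varepsilon$. For $\gamma\ge2$, Markov's inequality gives $\mathbb P(L+1\le2\gamma)\ge\frac13$, so
$$h(\gamma)\ge\tfrac16\min\{\varepsilon\gamma,\tfrac12\}.\tag{18}$$
Thus Theorem 3 applies.

At a root of $h=b$ we have $\varphi=b/(\gamma-1)$. So the system is stable if $\mathcal M\subset(1,2)$ and transient if $\mathcal M\subset(2,\infty)$. If $\alpha>1$, (18) excludes roots in $[2,\infty)$, and both systems are stable. From now on let $\alpha<1$. By (18), $\zeta>0$ on $[7b/\varepsilon,\infty)$.

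Since $\tau=1$,
$$m(z):=\mathbb Ee^{zW_\gamma}=e^{b(e^z-1)}\,\mathbb Ee^{-zD}.$$
For $z>0$, $m(z)\le1$ is equivalent to $z\le\zeta$. For $z<0$, it is equivalent to $z\ge\zeta$.

**The rise of $U$ on both channels.** For $z>0$,
$$1-h(\gamma)(1-e^{-z})\le\mathbb Ee^{-zD}\le1-\mathbb P(D>0)(1-e^{-z}).$$
Since $\mathbb P(D>0)\ge(\gamma-1)e^{-\gamma}$, the upper bound gives $\zeta\ge\alpha\ell-\gamma$ on $[2,\alpha\ell]$. On $(1,2\ell]$ we have $h\le\frac12$, and the lower bound gives
$$\zeta\le\log^+(2h/b)\le(\alpha\ell-\gamma)^++\log(8\ell).$$
Therefore
$$\Big(\frac{\alpha^2}2-o(1)\Big)\ell^2\le\int_2^{\alpha\ell}\zeta\le\int_1^{2\ell}\zeta^+\le\Big(\frac{\alpha^2}2+o(1)\Big)\ell^2.\tag{19}$$

On $I=[2\ell,b/(4\varepsilon)]$ we have $h\le b/2$, so $\zeta<0$. If $\int_I|\zeta|$ exceeds the right side of (19), then $U(b/(4\varepsilon))<U(u)$ for all $u\in(1,2]$. In that case the system is transient.

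**Channel $\mathsf C$.** Here $D\le1$, so on $I$
$$m(-\log2)=e^{-b/2}(1+h)\le1 .$$
Thus $\zeta\le-\log2$ on an interval whose length is of order $e^{(1-\alpha)\ell}$. The system is transient.

**Channel $\mathsf A$, $\alpha<\frac12$.** Let $L_2\sim\mathrm{Poisson}(\gamma-1)$ be the number of class-2 packets among the $L$ transmitted packets. For $w\ge0$,
$$m(-w)=e^{-b(1-e^{-w})}(1+y),\qquad y=\mathbb E\big[c_L(e^{wL_2}-1);\,L\ge1\big].$$

For $\gamma\in[\ell^2,b/(4\varepsilon)]$, put $t=\log(b/(4\varepsilon\gamma))\le\ell$ and $w=t/\gamma\le1/\ell$. Then $\gamma(e^w-1)\le t(1+w)\le t+1$. Using $e^v-1\le ve^v$,
$$y\le\varepsilon\big(e^{\gamma(e^w-1)}-1\big)+\gamma e^{-\gamma}(e^w-1)\le\Big(\frac e4+o(1)\Big)bw\le b(1-e^{-w}).$$
Hence $\zeta\le-w$, and
$$\int_I|\zeta|\ge\int_{\ell^2}^{b/(4\varepsilon)}\log\frac b{4\varepsilon\gamma}\,\frac{d\gamma}\gamma=\Big(\frac{(1-\alpha)^2}2-o(1)\Big)\ell^2 .$$
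This exceeds the right side of (19), so the system is transient.

**Channel $\mathsf A$, $\alpha>\frac12$.** Fix a small $\eta>0$. For $\gamma\in[\alpha\ell,7b/\varepsilon]$, define $w$ by
$$(1-\eta)\gamma w=\log\frac{7b}{\varepsilon\gamma}+\eta\ell .$$
The event $\{L_2\ge(1-\eta)\gamma,\ L\le1/\varepsilon\}$ has probability at least $\frac12$, and $c_L\ge\varepsilon$ on it. Since $\gamma w=O(\ell)$,
$$y\ge\frac\varepsilon2\big(e^{(1-\eta)\gamma w}-1\big)\ge\frac{be^{\eta\ell}}\gamma\ge2bw .$$
Thus $m(-w)>1$ and $\zeta\ge-w$. Integrating the negative part of $\zeta$ gives
$$\int_{\alpha\ell}^\infty\zeta^-\le\Big(\frac{(1-\alpha)^2}2+O(\eta)+o(1)\Big)\ell^2 .$$
For small $\eta$ this is less than the left side of (19). So $U\ge U(2)$ on $[2,\infty)$. As $\zeta(2)>0$, we conclude that $\mathcal M\subset(1,2)$, and the system is stable. ∎
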